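\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,enumitem,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Relay}{\textnormal{\textsc{Relay}}\xspace}
\newcommand{\RACE}{\textnormal{RACE}\xspace}
\newcommand{\OPT}{\textnormal{OPT}\xspace}
\newcommand{\Lat}{\mathsf{L}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Service}{\mathrm{Service}}
\newcommand{\Tsw}{T_{\mathrm{sw}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}

\title{Contention Resolution with a Fickle Channel:\\
Three Subchannels, General Rates, and Tight Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

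\begin{document}
\maketitle

\begin{abstract}
In the fast-but-fickle model of contention resolution, $n$ packets share a reliable slow channel and a revocable channel that is $\rho$ times faster. Biswas, Chaudhary, Hasan, and Young obtained an expected latency ratio of $O(1)$ and an expected switching-cost ratio of $O(\rho+\sqrt{n/m})$, where the offline optimum uses $m\ge1$ intervals of fast-channel availability. Their theorem needs $\rho$ between $\Omega(\log n)$ and $O(\sqrt n)$, a large constant number of fast subchannels, an eviction schedule fixed in advance, and a large constant minimum length for every interval.

We prove the same two bounds for every $\rho\ge2$ with three subchannels, even if the schedule is chosen with knowledge of all the algorithm's random bits. If $n\ge C\rho$ for a suitable constant $C$, each interval need only contain one full slot, and even this is unnecessary against a work-conserving optimum. If $n<C\rho$, we require only that the first interval contain $C$ full slots.

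We also prove a matching $\Omega(\rho+\sqrt{n/m})$ lower bound for latency-competitive algorithms, for all $\rho$ above a constant and all $m$ up to a constant fraction of $n/\rho$. Finally, with a single subchannel the latency ratio is $\Omega(\rho)$ for large $n\ge10\rho$.
\end{abstract}

\noindent\textbf{Keywords:} Contention resolution, competitive analysis, tree algorithms, resource augmentation, spectrum sharing.

\section{Introduction}

Devices that borrow spectrum from a licensed user gain bandwidth, but they must give it up whenever the owner returns. Biswas, Chaudhary, Hasan, and Young~\cite{BCHY} recently cast this situation as a contention-resolution problem with two channels. One is slow and always present. The other is $\rho$ times faster and may be withdrawn without warning. Entering the fast channel costs one unit per batch, while leaving it costs one unit per packet. An algorithm should finish about as early as an offline optimum and pay little for switching.

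Their algorithm \RACE has a constant ratio for expected latency and a ratio of $O(\rho+\sqrt{n/m})$ for expected switching cost, where the optimum uses the fast channel in $m\ge1$ separate intervals. This guarantee rests on four assumptions. The rate lies between $\Omega(\log n)$ and $O(\sqrt n)$. The algorithm has a sufficiently large constant number of fast subchannels. Evictions are independent of its random choices. Every interval of availability has a sufficiently large constant length. Their lower bounds are $\Omega(\sqrt n)$ and $\Omega(\rho)$, both on instances with $m\le2$, and they ask for the tight dependence on $\rho$ and $m$ and for a wider range of rates.

We answer both questions and weaken all four assumptions with a single algorithm.\medskip

\noindent{\bf Problem Statement.} For which rates, with how much augmentation, and at what switching cost can a decentralized online algorithm have expected latency within a constant factor of the offline optimum?

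\subsection{Model}

We use the model of~\cite{BCHY}, except that any assumption on the length of availability intervals is stated where it is needed. At time $0$ there are $n\ge2$ anonymous packets. They run the same program with independent random bits, and they know $\rho$ but not $n$.\medskip

\noindent{\bf Communication Channels.} Slot $t$ is the time interval $[t,t+1)$, for $t=0,1,\dots$. It consists of $\rho$ \defn{mini-slots}, for an integer $\rho\ge2$. The \defn{slow channel} offers one transmission opportunity per slot. The \defn{fast channel} has $\lambda$ \defn{subchannels}, each offering one opportunity per mini-slot. At any time a packet uses the slow channel or one subchannel, where it transmits or listens. It learns only whether the outcome there was \defn{empty}, a \defn{success} (one sender), or a \defn{collision} (several senders). Every success delivers its sender, which then leaves, whatever the purpose of the transmission was. Packets that have not left are \defn{active}.

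All packets start on the slow channel. They can enter the fast channel only at slot boundaries, and they can return at any time. Our algorithm lets a packet that returns at time $t$ act on the slow channel only from the first boundary strictly after $t$.\medskip

\noindent{\bf Evictions.} An \defn{eviction schedule} marks every mini-slot as available or unavailable, for all subchannels at once. An \defn{iteration} is a maximal interval of available mini-slots. When it ends, the active packets on the fast channel are \defn{evicted} to the slow channel. At each slot boundary, packets on the slow channel see whether the next mini-slot is available.

An instance $I$ consists of $n$, $\rho$, and an eviction schedule. It is \defn{$h$-regular} if every iteration contains at least $h$ full slots. In~\cite{BCHY} all instances are $C_{\mathrm{avail}}$-regular, for a sufficiently large constant $C_{\mathrm{avail}}$. We call an instance \defn{$C$-admissible} if
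\[
n\ge C\rho,\quad\text{or the first iteration (if any) contains at least $C$ full slots.}
\]
Every $C$-regular instance is $C$-admissible.\medskip

\noindent{\bf Metrics.} The \defn{latency} $\Lat$ is the first slot boundary at which no packet is active. The \defn{switching cost} $\Cost$ charges one unit for each batch sent to the fast channel (an \defn{admission}) and one unit for each return of a packet, voluntary or not.

The offline optimum \OPT is a minimum-latency schedule that knows the evictions, has no collisions, and has one fast subchannel. Call a mini-slot \defn{usable} if it and all earlier mini-slots of its slot are available. These are exactly the mini-slots in which a packet can be on the fast channel. Let $U(t)$ count the usable mini-slots before time $t$, and put $\Service(t)=t+U(t)$. The latency of \OPT is
\begin{equation}\label{eq:opt}
T^*=\min\{t\in\mathbb N:\Service(t)\ge n\}\ \ge\ \frac n{\rho+1}.
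\end{equation}
Let $m$ be the number of iterations in which \OPT transmits on the fast channel, so that $\Cost(\OPT,I)\ge m$. Let $M\ge m$ be the number of iterations with a usable mini-slot before $T^*$. We call \OPT \defn{work-conserving} if it uses every slow slot and every usable mini-slot before time $T^*-1$.

\subsection{Main Results}

Our algorithm is called \Relay. It has no augmentation on the slow channel.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$ there is a constant $C$ such that \Relay, with $\lambda=3$, has the following guarantees for all $n\ge2$ and $\rho\ge2$. The suprema range over the $C$-admissible instances with these $n$ and $\rho$, and the hidden constants depend only on $\eps$.
\begin{enumerate}[label=(\Alph*),itemsep=4pt]
\item $\displaystyle E\Bigl[\sup_I\frac{\Lat(\Relay,I)}{T^*}\Bigr]=O(1)$.
\item $\displaystyle E\Bigl[\sup_{I:\,M\ge1}\frac{\Cost(\Relay,I)}{M\rho+\sqrt{Mn}}\Bigr]=O(1)$. If $n<C\rho$, then $E[\sup_I\Cost(\Relay,I)]=O(1)$.
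\item If $n\ge C\rho$ and the supremum in (A) is restricted to instances with $T^*\le n/1000$, then its expectation is at most $1+\eps$.
\end{enumerate}
\end{theorem}

The suprema are inside the expectations, so the adversary may choose the schedule after seeing every random bit.

\begin{corollary}\label{cor:ratio}
Let $I$ be a $C$-admissible instance with $m\ge1$. If $I$ is $1$-regular, or \OPT is work-conserving, or $n<C\rho$, then
\[
\frac{E[\Lat(\Relay,I)]}{\Lat(\OPT,I)}=O(1),
\qquad
\frac{E[\Cost(\Relay,I)]}{\Cost(\OPT,I)}=O\Bigl(\rho+\sqrt{\frac nm}\Bigr).
\]
\end{corollary}

This contains Theorem~1 of~\cite{BCHY}. Indeed, $\rho=O(\sqrt n)$ gives $n\ge C\rho$ unless $n$ is bounded, and for bounded $n$ both expectations are bounded on every schedule (Lemma~\ref{lem:good}). Our second theorem shows that the switching-cost ratio cannot be improved.

\begin{theorem}\label{thm:lower}
For all constants $\gamma,\lambda,h\ge1$ there is $\delta>0$ with the following property. Let $\rho\ge1/\delta$ and $1\le m\le\delta n/\rho$. Suppose a randomized online algorithm has $\lambda$ subchannels on each channel and expected latency at most $\gamma T^*$ on all $h$-regular instances with these $n$ and $\rho$. Then on some such instance every minimum-latency schedule uses exactly $m$ iterations, one of these schedules has switching cost $m$, and the algorithm has expected switching cost at least $\delta(m\rho+\sqrt{mn})$.
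\end{theorem}

The proof applies even to centralized algorithms that know $n$ and $m$. An $h$-regular instance has $m\le1+n/(h\rho)$, so for $1/\delta\le\rho\le\delta n$ the theorem covers every possible $m$ up to a constant factor. Some lower bound on $\rho$ is needed, because for bounded $\rho$ the slow channel alone is constant-competitive.

Our last theorem concerns the two assumptions that remain in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:limits}
Consider a decentralized algorithm with $\lambda$ fast subchannels and no augmentation on the slow channel.
\begin{enumerate}[label=(\Alph*),itemsep=2pt]
\item Let $T=\lceil n/(\rho+1)\rceil$. Suppose the expected latency is at most $\gamma T^*$ when the only iteration is $[0,T)$. Then $n$ anonymous packets can be delivered on one ternary-feedback channel in at most $(\lambda\rho+\gamma)T$ expected slots. If $\lambda=1$, $n\ge10\rho$, and $n$ is sufficiently large, then $\gamma\ge\rho/20$.
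\item Fix $\rho\ge2\gamma$ and let the only iteration be $[0,1)$. If the expected latency is at most $\gamma T^*$ for $n=\rho$, then the expected switching cost is at least $n/2-\lambda\rho$ for every $n$.
\end{enumerate}
\end{theorem}

By (A), one subchannel is not enough. A constant ratio with two subchannels would give, as $\rho$ and $n/\rho$ grow, a protocol of throughput $1/2$ for the classical single channel. The best throughput we know of is about $0.4878$~\cite{MH}. By (B), admissibility cannot be dropped from Theorem~\ref{thm:main}.

\section{Related Work}

\noindent{\bf The Fast-but-Fickle Channel.} The closest work is~\cite{BCHY}, and we know of no other results in this model. We take four ideas from it: stopping admissions at a time cutoff proportional to $n$, reporting evictions on the slow channel, the slack argument that compares $M$ with $m$, and grouping packets by their last admission in the lower bound. Our algorithm otherwise differs from \RACE, which runs backoff in rounds of prescribed length and repeatedly re-estimates the population. In particular, \Relay uses the ternary feedback that the model provides on the fast channel, whereas \RACE needs only acknowledgments there.\medskip

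\noindent{\bf Tree Algorithms and Estimation.} Our contention primitive is the binary tree algorithm of Capetanakis~\cite{Cap} and of Tsybakov and Mikhailov~\cite{TM}. Massey~\cite{Mas} gave linear bounds on its expected length, and we include a short proof of the one we need. Greenberg, Flajolet, and Ladner~\cite{GFL} estimate the population and then split it into random groups. Cidon and Sidi~\cite{CS} obtain the estimate by resolving a random sample, as our pilot does. What we add is a way to run these methods across two channels under evictions, at a small switching cost.\medskip

\noindent{\bf Capacity and Checkpointing.} The counting argument in Theorem~\ref{thm:limits}(A) is a form of Pippenger's information-theoretic bound~\cite{Pip}. An informal argument that augmentation is needed already appears in~\cite{BCHY}. The balance between admissions and evictions resembles the square-root rule for checkpoint intervals~\cite{You}.

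\section{Algorithm Specification}

\subsection{Preliminaries}

\noindent{\bf Lanes.} Each packet joins one of three \defn{lanes} uniformly at random. Slots are grouped into \defn{frames} of six, numbered $1,2,\dots$. Each lane owns one fast subchannel and two consecutive slow slots of every frame, a \defn{control slot} and then a \defn{data slot}. Lanes do not interact, so we describe one of them. Every packet also has three independent \defn{labels}, for the pilot, the cells, and cleanup. A label is an infinite string of fair bits. Almost surely all labels are distinct, which we assume throughout.\medskip

\noindent{\bf Scripts and Couriers.} The \defn{script} of a labeled set $S$ is the following variant of the tree algorithm. It keeps a stack of binary words, initially holding the empty word. In one \defn{step}, the top word $u$ is removed and the members whose labels begin with $u$ transmit. After a collision, $u1$ and then $u0$ are pushed. The script ends when the stack is empty.

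We make one change. If $|S|\ge2$, then just after the first success the top word is moved to the bottom of the stack. The members whose labels begin with this word are the \defn{couriers} of $S$. The \defn{body} of the script consists of the steps before this word is removed. If $|S|\le1$, there are no couriers and the body is the whole script. Lemma~\ref{lem:script} shows that for $|S|\ge2$ the body leaves exactly the couriers active, that there is at least one, and that there are at most $8$ in expectation.\medskip

\noindent{\bf Probes and Announcements.} To \defn{probe} a set, its active members transmit in the next control slot. If there is no collision, no member is active afterwards. If there is a collision, the set has at least two active members and has lost none.

A nonempty set \defn{announces} an integer $j\ge0$ by transmitting in the first control slot open to it whose frame number is $2^j$ modulo $2^{j+1}$. The rest of the lane waits for a nonempty control slot and reads $j$ from its frame number. This takes at most $12\cdot2^j$ slots. It needs only one transmission, so it works even if the set is a single packet, which then succeeds.\medskip

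\noindent{\bf Runs.} In a \defn{run}, a group of packets performs a prescribed portion of one or more scripts while the rest of the lane listens on the slow channel. A run starts at the boundary after a probe that collided, and it obeys these rules.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item If the group is on the slow channel at a boundary $t$, it enters the lane's subchannel as one batch, provided that the fast channel is available and $t<\tau$. Here $\tau$ is the \defn{time cutoff} set in Figure~\ref{fig:relay}. The pilot run ignores it.
\item On the fast channel the group performs one step per mini-slot. On the slow channel it performs one step in each data slot in which it may act.
\item After the last step, survivors on the fast channel return at once. An eviction at that instant is treated as this return.
\end{itemize}
All active members of the group hear every step. Hence they all know the stacks, and an interrupted script can be resumed where it stopped.

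\subsection{Algorithm Specification and Intuition}

Let $B=\lceil10^5/\eps\rceil$ and $\mu=B\rho$. Figure~\ref{fig:relay} specifies one lane. A \defn{start-up} stage chooses a power of two $Q$, and the packets split into $Q$ \defn{cells} of expected size at most about $\mu$. The \defn{sweep} then handles the cells in order. A \defn{block} of size $k$, for a power of two $k\le Q$, is a set of cells $\{ik+1,\dots,(i+1)k\}$. For $J\ge1$, let
\[
k_J=\text{the least element of }\{1,2,4,\dots\}\text{ that is at least }\sqrt{Q/(\mu J)}.
\]
The $k_J$ divide $Q$ and do not increase with $J$, so the cells chosen in line~\ref{ln:block} always form a block.

\begin{figure}[t]
\hrule\smallskip
\small
\noindent\textbf{Start-up}
\begin{enumerate}[leftmargin=2em,itemsep=2pt,topsep=2pt]
\item For $i=1,2,\dots$, let $w_i=8^i\rho^{1/7}$. In the control slot of frame $i$ (\emph{test} $i$), each active packet transmits independently with probability $w_i^{-8}$. Stop at the first empty test, say test $\kappa$, and put $w=w_\kappa$.
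\item Each active packet joins the \emph{pilot} $P$ independently with probability $w^{-6}$. Probe $P$. If there is no collision, put $j=0$. Otherwise $P$ runs the body of its script, resuming after each eviction. If the body has $y$ successes, the couriers announce the least $j\ge0$ with $2^j\mu\ge4yw^6$.
\item Put $Q=2^j$, $\tau=\mu Q/1000$, and $J=1$. The first $j$ bits of an active packet's cell label select its cell. The remaining bits are its label in that cell's script.
\end{enumerate}
\noindent\textbf{Sweep} (repeat until every cell has been taken)
\begin{enumerate}[leftmargin=2em,itemsep=2pt,topsep=2pt,start=4]
\item\label{ln:block} Take the next $k_J$ cells. Probe them in order until one collides; that cell is the block's \emph{anchor}. If none collides, go to the next block.
\item\label{ln:convoy} The active packets of the block form a \emph{convoy}. In one run, it performs the whole scripts of the cells after the anchor, in order, and then the body of the anchor's script. An eviction before its last step \emph{aborts} this run.
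\item If the run is not aborted, the anchor's couriers announce $0$.
\item\label{ln:solo} If it is aborted, all active members of the convoy announce $1$, and $J$ increases by one. Then each cell of the block is probed in turn, its members transmitting only if the body of its script is unfinished. After a collision, the cell finishes its body in a \emph{solo run}, resuming after each eviction, and its couriers announce $0$.
\end{enumerate}
\noindent\textbf{Cleanup}
\begin{enumerate}[leftmargin=2em,itemsep=2pt,topsep=2pt,start=8]
\item The remaining packets perform their script in the data slots, using cleanup labels.
\end{enumerate}
\smallskip\hrule
\caption{One lane of \Relay.}\label{fig:relay}
\end{figure}

\medskip\noindent{\bf Role of the Couriers.} Packets waiting on the slow channel cannot hear a fast batch finish. Couriers tell them, at constant expected cost. Runs therefore need no deadlines, and an eviction never destroys work.

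\medskip\noindent{\bf Motivation for Shrinking Convoys.} After $J-1$ aborts, a convoy has about $\rho+\sqrt{n/J}$ packets. Summing this over $M$ evictions gives $O(M\rho+\sqrt{Mn})$, and the number of convoys is $O(\sqrt{Mn})$.

\section{Technical Overview}

We sketch the analysis here and give the proofs in the appendix.\medskip

\noindent{\bf Work That Does Not Depend on the Schedule.} The pilot, the cells, and their scripts are functions of the random bits alone. The schedule only decides when and where steps are performed, and no step is performed twice. We can therefore bound latency and switching cost by random variables that do not involve the schedule. This is why the adversary may see the random bits.\medskip

\noindent{\bf Progress on the Fast Channel.} A script takes at most about $44/15$ steps per packet, so a lane of about $n/3$ packets needs at most about $0.98n$ steps. Before the cutoff, a run turns every usable mini-slot into a step, however short the iterations are. Probes and announcements take $O(Q)$ slots, which contain only $O(n/B+\rho)$ mini-slots. Suppose $n\ge C\rho$. If \OPT finishes by the cutoff, it has used at least $0.996n$ mini-slots, so each sweep has already ended. Only $O(Q)$ couriers remain, in expectation. If \OPT finishes after the cutoff, then $T^*=\Omega(n)$ and the slow channel is fast enough. If instead $n<C\rho$, the first iteration is long enough for all the work.\medskip

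\noindent{\bf Estimation at High Rates.} When $\rho$ is close to $n$, only $O(1)$ slow slots can be spent on estimation, yet its failure probability must be polynomially small. The tests locate $n$ only up to a small power of $n$, which they can do quickly and reliably. That suffices to draw a pilot whose size is between about $n^{1/7}$ and $n^{1/4}$. Such a pilot is large enough to give a reliable estimate and small enough to be evicted after every step at total cost $O(\sqrt n)$. It is counted on the fast channel whenever that channel is available.\medskip

\noindent{\bf Switching Cost.} An adversary who sees the labels can aim at unusually large cells or convoys. A block cannot be evicted more often than its scripts have steps, however. Cauchy--Schwarz then bounds the total excess over $M$ evictions by $O(\sqrt{Mn})$.\medskip

\noindent{\bf Lower Bounds.} We evict after each eligible mini-slot with probability $m/(4n)$, and then pad the schedule to exactly $m$ iterations. A competitive algorithm must deliver $\Omega(n)$ packets during the random part. With $g$ admissions it pays $g+\Omega(mn/g)$. Optimizing over $g$ gives $\Omega(\sqrt{mn})$. Admissions occur only at slot boundaries, so $g=O(n/\rho)$, which gives $\Omega(m\rho)$.

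\section{Conclusion and Future Work}

On $C$-regular instances, three subchannels give constant-competitive latency at every rate. The best switching-cost ratio is $\Theta(\rho+\sqrt{n/m})$ whenever $\rho$ exceeds a constant and $m$ is at most a small constant fraction of $n/\rho$. Our constants are large, and we have not optimized them. We leave open the case of two subchannels, which Theorem~\ref{thm:limits} ties to the capacity of the classical collision channel. The question of dynamic arrivals from~\cite{BCHY} also remains open.

\appendix

\section{Supporting Analysis}

This appendix proves Theorem~\ref{thm:main} and Corollary~\ref{cor:ratio}. It uses the start-up guarantees of Lemma~\ref{lem:estimate}, whose proof in Appendix~\ref{app:estimate} relies only on Lemma~\ref{lem:script}.

We write $\|X\|_2=\sqrt{E[X^2]}$ and $x^+=\max\{x,0\}$. If $X$ is binomial, then $E[2^X]\le e^{E[X]}$, so
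\begin{equation}\label{eq:chernoff}
\Pr(X\ge x)\le(\sqrt e/2)^x\qquad\text{for all }x\ge2E[X].
\end{equation}

\subsection{Properties of Scripts}

For a labeled set $S$, let $\ell(S)$ be the number of steps in its script and $r(S)$ the number of its couriers. Let $\beta(S)$ be the number of words, including the empty word, that are prefixes of at least two labels in $S$. The script queries the empty word and both one-bit extensions of each such word, so
\[
\ell(S)=1+2\beta(S).
\]
In particular, $\ell(S)$ cannot increase when packets are removed from $S$.

\begin{lemma}\label{lem:script}
Let $S$ consist of $s$ packets with independent uniform labels.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $s\ge2$, then $r(S)\ge1$ and the body delivers exactly the members that are not couriers. Also $\Pr(r(S)=i)\le(i+1)2^{-i}$, so $E[r(S)]\le8$ and $E[r(S)^2]=O(1)$.
\item $\|\beta(S)\|_2\le2s^2$ and $E[\beta(S)]\le22s/15$. Hence $E[\ell(S)]\le1+3s$.
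\item Suppose instead that each of $n$ packets belongs to $S$ with probability $\pi$, independently of the other packets and of the labels. Then $\beta(S)\le(\frac{22}{15}\pi+10^{-5})n$ except with probability $O(n^{-8})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first success occurs at an extension $v0$ or $v1$ of a word $v$ that collided. If it occurred at $v1$, then $v0$ would have been fully processed without a success, so no label would begin with $v0$. Then only one label would begin with $v$, a contradiction. So it occurs at $v0$. The top of the stack is then $v1$, and some label begins with $v1$. At all times, each active member's label begins with exactly one word on the stack. When only $v1$ remains, the active members are therefore exactly the couriers.

For the tail bound, follow the path to the first success. At a word shared by $k\ge2$ labels, let $i$ of them continue with $0$. If $i\in\{0,k\}$, the path continues with $k$ labels. If $2\le i<k$, it continues with $i$ labels. If $i=1$, it stops and there are $k-1$ couriers. The count leaves the value $k$ at most once, and given that it does, it stops with probability $k/(2^k-2)\le k2^{1-k}$. This is the claimed bound, and $\sum_{i\ge1}i(i+1)2^{-i}=8$.

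(b) The number of common prefixes of two labels is geometric, with second moment $6$. Summing over pairs gives $\|\beta(S)\|_2\le\sqrt6\binom s2\le2s^2$.

Let $\beta_s=E[\beta(S)]$. Then $\beta_0=\beta_1=0$, and splitting on the first bit gives $\beta_s=1+2^{1-s}\sum_{i=0}^s\binom si\beta_i$ for $s\ge2$. Thus $\beta_2=2$ and $\beta_3=10/3$. Put $d_s=15\beta_s-22s+15$. Then $(d_0,d_1,d_2,d_3)=(15,-7,1,-1)$, and the recurrence becomes
\[
(2^{s-1}-1)\,d_s=\sum_{i<s}\binom si d_i .
\]
Let $s\ge4$, and assume $d_i\le0$ for $4\le i<s$. The right side is at most $15-7s+\binom s2-\binom s3$. This equals $-11$ for $s=4$, and it is negative for $s\ge5$ because $\binom s2\le\binom s3$. Hence $d_s\le15$ for all $s$, which is the claim.

(c) Let $d=\lceil n^{1/3}\rceil$, and let $\beta'$ count only the shared prefixes of length less than $d$. Then $\beta'=\beta(S)$ unless two labels agree on their first $d$ bits, which has probability at most $n^22^{-d}$. By (b), $E[\beta']\le22\pi n/15$. Changing the membership and label of one packet changes $\beta'$ by at most $d$. For any function of $n$ independent variables with this property, the bounded-differences inequality~\cite{McD} gives $\Pr(\beta'\ge E[\beta']+x)\le\exp(-2x^2/(nd^2))$. Take $x=10^{-5}n$.
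\end{proof}

\subsection{Execution Details}

Fix a lane. If all its packets leave early, we continue its execution for the analysis with empty outcomes. Let $\Tsw$ be the time at which the sweep ends. A slot before $\Tsw$ is \defn{busy} if a run is in progress throughout it, and \defn{idle} otherwise. We identify a cell $c$ with its set of members at the start of the sweep. Let $K$ be the union of the courier sets of all cells, with their cleanup labels, and put
\[
D=\ell(P)+\sum_c\ell(c),\qquad H=6\kappa+81Q,\qquad\Gamma=6\,\ell(K).
\]

\begin{lemma}\label{lem:execution}
The values $\kappa,Q,D,H,\Gamma$, the pilot, and the cells do not depend on the eviction schedule. On every schedule the following hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Each run ends with a nonempty set of packets ready to make its announcement.
\item The runs perform at most $D$ steps, at most $H$ slots are idle, and $\Tsw\le7D+H$.
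\item The lane finishes by time $\Tsw+\Gamma$, with switching cost at most $(n+1)D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tests use only the slow channel. The outcomes of the pilot's steps depend only on labels, and its announcement removes a packet exactly when there is one courier. So the start-up has the same result on every schedule, which proves the first sentence.

(a) For the pilot this is Lemma~\ref{lem:script}(a). In a probe or announcement of the sweep, the active members of a cell either all transmit or all stay silent. So a packet can leave outside its cell's script only if it is the last active member of that cell. A cell whose probe collides has therefore lost members only through its script, and its couriers stay active until its body ends. This applies to every anchor and to every cell that makes a solo run. At an abort, the anchor's body is unfinished, so its couriers are among the active members of the convoy. Control slots are empty from the start of a run until its announcement. Thus packets on the fast channel miss no control information, and all active packets agree on their position in Figure~\ref{fig:relay}.

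(b) Scripts are resumed and never restarted, so at most $D$ steps are performed. The tests take at most $6\kappa$ slots, and a probe takes at most $6$. At most one idle slot passes between the end of a run and the boundary from which its survivors can act. So the pilot accounts for at most $7+12Q$ idle slots. Each cell is probed at most twice, and each such probe is followed by at most one run and one announcement of $0$ or $1$. This gives at most $2Q(6+1+24)$ further idle slots. The total is at most $6\kappa+7+74Q\le H$.

A run performs a step in its first slot, which is a data slot, and it ends with a step. Suppose that it performs a step in slot $t$ and continues beyond that slot. Then it performs another by slot $t+7$: either it is on the fast channel at some point, or it uses the data slot among $t+2,\dots,t+7$. Hence at most $7D$ slots are busy.

(c) Once a block has been handled, each of its cells has finished its body or has no active member. So the packets active at $\Tsw$ form a subset of $K$, and cleanup takes at most $6\ell(K)$ slots. Each admission is followed by at least one step and leads to at most $n$ returns.
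\end{proof}

\subsection{The Good Event and Worst-Case Bounds}

For a lane, let $G_0$ be the event that
\begin{equation}\label{eq:G0}
\kappa\le56+\log_2\max\{1,n/\rho\}
\qquad\text{and}\qquad
n\le\mu Q\le\max\{\mu,4n\}.
\end{equation}
It is determined by the start-up, so it is independent of the cell and cleanup labels. Let $G$ be the event that all three lanes satisfy~\eqref{eq:G0} and
\begin{equation}\label{eq:G}
\ell(P)\le n/10^4,\qquad\sum_c\ell(c)\le Q+0.98n .
\end{equation}
The event $G$ does not depend on the schedule.

\begin{lemma}\label{lem:good}
We have $\Pr(\neg G)=O(n^{-8})$. There is a random variable $W$ that bounds the latency and the switching cost on every schedule and satisfies $\|W\|_2=O(n^3)$ and $E[W\one_{\neg G}]=O(1/n)$. These hidden constants are absolute. On $G$, for every $C\ge B$, each lane satisfies
\begin{equation}\label{eq:budget}
D+\rho H\le0.99\max\{n,C\rho\}.
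\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:estimate}(a) gives $\Pr(\neg G_0)=O(n^{-8})$. For~\eqref{eq:G} we may assume that $n$ is large. Let each packet draw a uniform $\xi\in[0,1]$ at time $0$, and join the pilot if it is active and $\xi\le w^{-6}$. Then $P$ lies in the set of packets with $\xi\le8^{-6}$, and Lemma~\ref{lem:script}(c) with $\pi=8^{-6}$ gives $\ell(P)\le1+4\cdot10^{-5}n\le n/10^4$. Next, $\sum_c\beta(c)$ is at most the value of $\beta$ for the whole lane with its full cell labels. Lemma~\ref{lem:script}(c) with $\pi=1/3$ bounds this by $(22/45+10^{-5})n\le0.49n$. Each bound fails with probability $O(n^{-8})$.

Let $W$ be the sum over the lanes of $(n+8)D+H+\Gamma$. By Lemma~\ref{lem:execution}, it bounds both metrics. Lemmas~\ref{lem:script}(b) and~\ref{lem:estimate}(c) show that $\|D\|_2$, $\|H\|_2$, and $\|\Gamma\|_2$ are $O(n^2)$. So $\|W\|_2=O(n^3)$, and Cauchy--Schwarz gives $E[W\one_{\neg G}]=O(n^3\cdot n^{-4})$.

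On $G$ we have $n/\rho\le BQ$. Hence $\kappa\le55+\log_2B+Q$ and $H\le87Q+330+6\log_2B$. Also $\rho Q\le\rho+4n/B$. Therefore
\begin{align*}
D+\rho H&\le0.9801n+88\rho Q+(330+6\log_2B)\rho\\
&\le(0.9801+352/B)\,n+(418+6\log_2B)\,\rho
\ \le\ 0.984n+0.006B\rho,
\end{align*}
where the last step uses $B\ge10^5$. This implies~\eqref{eq:budget}.
\end{proof}

\noindent{\bf Choice of $C$.} We fix an integer $C\ge B$ so large that every $n\ge C$ satisfies
\begin{equation}\label{eq:C}
342+6\log_2n\le3n/10^4\qquad\text{and}\qquad E[W\one_{\neg G}]\le\eps/2 .
\end{equation}

\subsection{Fast-Service Accounting and Latency}

\begin{lemma}\label{lem:service}
Let $t$ be a slot boundary. Suppose that (i) $t\le\min\{\tau,\Tsw\}$, or (ii) a packet of the lane is on the fast channel during a mini-slot of slot $t$. Then $U(t)\le D+\rho H$.
\end{lemma}

\begin{proof}
In both cases all slots before $t$ precede $\Tsw$. The idle ones contain at most $\rho H$ mini-slots. Consider a busy slot $t'<t$ whose first mini-slot is available. The running group is on the fast channel from time $t'$, unless it is a group of the sweep that is on the slow channel at a time $t'\ge\tau$. Case (i) excludes this exception directly. Case (ii) also excludes it, because no packet of the lane would enter the fast channel again. Since the run lasts throughout slot $t'$, each usable mini-slot of that slot carries a step. There are at most $D$ steps in all.
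\end{proof}

\begin{lemma}\label{lem:sweep}
On $G$, the following hold for every lane and every $C$-admissible instance.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $n\ge C\rho$, all admissions occur before $T^*$, and $\Tsw\le7000\,T^*$. If also $T^*\le n/1000$, then $\Tsw\le T^*$.
\item If $n<C\rho$, no packet is evicted, and $\Tsw=O(T^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $\mu\le n$, so~\eqref{eq:G0} gives $n/1000\le\tau\le n/250$. Suppose first that $T^*\le\tau$. By~\eqref{eq:opt} and~\eqref{eq:budget},
\[
U(T^*)\ge n-T^*\ge0.996n>D+\rho H .
\]
By Lemma~\ref{lem:service}(i), $\Tsw<T^*$, and all the claims follow. This covers the case $T^*\le n/1000$.

Now suppose that $T^*>\tau$. Admissions of the sweep occur before $\tau$. By the slot counts in the proof of Lemma~\ref{lem:execution}, the pilot run ends by time $6\kappa+6+7\ell(P)$. By~\eqref{eq:G0}, \eqref{eq:G}, and~\eqref{eq:C}, this is at most $n/1000\le\tau$. So all admissions precede $T^*$. Finally, $\Tsw\le7D+H\le7n\le7000\,T^*$.

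(b) Here $Q$ and $\kappa$ are $O(1)$, so $\Tsw\le7D+H=O(n)$. If there is no iteration, then $T^*=n$ and we are done. Otherwise let $s$ be the first full slot of the first iteration. No mini-slot before $s$ is usable, so $T^*\ge\min\{n,s+1\}$. For every $t\ge s+C-1$,
\[
U(t)\ge(C-1)\rho>0.99\,C\rho\ge D+\rho H .
\]
By Lemma~\ref{lem:service}(ii), the lane does not use the fast channel in any slot $t\ge s+C-1$. The first iteration lasts at least until $s+C$, so no packet is evicted. If $s+C-1\le\tau$, then Lemma~\ref{lem:service}(i) gives $\Tsw<s+C$. Otherwise $n\le1000\tau<1000(s+C)$. In both cases $\Tsw=O(\min\{n,s+1\})$.
\end{proof}

\begin{proposition}\label{prop:latency}
Parts (A) and (C) of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
Condition on the start-up. Lemma~\ref{lem:script} gives $E[|K|]\le8Q$, and hence $E[\Gamma]\le6(1+24Q)\le150Q$. Since $G\subseteq G_0$, removing the conditioning gives
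\[
E[\Gamma\one_G]\le150\max\{1,4n/\mu\}.
\]
Every instance has $T^*\ge T_0:=\max\{1,2n/(3\rho)\}$. On $G$, the latency ratio is at most the largest $\Tsw/T^*$ over the lanes, plus the sum of $\Gamma/T_0$ over the lanes. The first term is $O(1)$ by Lemma~\ref{lem:sweep}. The second does not depend on the schedule and contributes $O(1)$ to the expectation. Outside $G$, the ratio is at most $W$, which contributes $O(1/n)$. This proves (A).

Under the assumptions of (C), the first term is at most $1$. The second contributes at most $3\cdot\frac{600n}{B\rho}\cdot\frac{3\rho}{2n}=2700/B\le\eps/2$. By~\eqref{eq:C}, the event $\neg G$ contributes at most $\eps/2$.
\end{proof}

\subsection{Switching Cost}

We define two quantities that do not depend on the schedule. For a block $b$, let $|b|$ be its number of cells, $s_b$ its number of packets at the start of the sweep, and $\ell_b=\sum_{c\in b}\ell(c)$. The anchor of $b$ is its first cell with at least two members. Let $r_b$ be the number of couriers of that cell, or $0$ if there is no such cell. Put
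\[
\Phi=\sum_b\ell_b\bigl((s_b-2\mu|b|)^+\bigr)^2,
\qquad
R=\max_{k\in\{1,2,4,\dots,Q\}}\ \frac kQ\sum_{|b|=k}r_b,
\]
where the first sum is over all $2Q-1$ blocks of all sizes.

\begin{lemma}\label{lem:blocks}
$E[\Phi\one_G]=O(n)$ and $E[R]=O(1)$.
\end{lemma}

\begin{proof}
Condition on a start-up satisfying~\eqref{eq:G0}. Then $s_b$ is binomial with mean at most $n|b|/Q\le\mu|b|$. Given the members of each cell, the expectation of $\ell_b$ is at most $|b|+3s_b$, and this is at most $4s_b$ when $s_b>2\mu|b|$. By~\eqref{eq:chernoff}, each block contributes at most $\sum_{x\ge1}4x^3(\sqrt e/2)^x=O(1)$ to the expectation of $\Phi$. There are fewer than $2Q\le2n$ blocks.

For $R$, condition on any start-up and on the members of each cell. For fixed $k$, the $Q/k$ variables $r_b$ are independent, with mean at most $8$ and variance $O(1)$. Their average $R_k$ therefore satisfies $E[(R_k-8)^+]=O(\sqrt{k/Q})$. Summing over the powers of two gives $E[R]\le8+O(1)$.
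\end{proof}

\begin{lemma}\label{lem:cost}
Suppose that the runs of a lane's sweep are interrupted by $F$ evictions. Then the sweep has switching cost at most
\[
(1+R)\sqrt{\mu Q(F+1)}+3\bigl(2\mu F+8\sqrt{\mu QF}+\sqrt{F\Phi}\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Evictions.} Let $\Sigma$ be their total cost. The $i$-th eviction hits a block $b_i$, which is either a convoy's block or the single cell of a solo run. It costs at most $s_{b_i}$. The $J$-th aborted convoy has a block of size $k_J\le1+2\sqrt{Q/(\mu J)}$. Since $\sum_{J\le F}J^{-1/2}\le2\sqrt F$, we get $\sum_i|b_i|\le F+4\sqrt{FQ/\mu}$. Each eviction of a block directly follows a different step of that block's scripts, so a block $b$ occurs at most $\ell_b$ times among the $b_i$. By Cauchy--Schwarz,
\[
\Sigma\le2\mu\sum_i|b_i|+\sum_i(s_{b_i}-2\mu|b_i|)^+
\le2\mu F+8\sqrt{\mu QF}+\sqrt{F\Phi}.
\]

\emph{Other costs of solo runs.} Charge each admission of a solo run to one packet of its cell that was returned by the cell's most recent eviction. No return is charged twice, so these admissions cost at most $\Sigma$. A packet that returns at the end of a solo run does so only once, and it was evicted when its convoy aborted. So these returns also cost at most $\Sigma$.

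\emph{Other costs of convoys.} A convoy is admitted at most once. If it is not aborted, only the couriers of its anchor return. Let $k=k_{F+1}$. Since $J\le F+1$ throughout, the blocks taken in line~\ref{ln:block} are disjoint unions of blocks of size $k$. The anchor of such a union is the anchor of one of its parts. These costs are therefore at most
\[
\sum_{|b|=k}(1+r_b)\le(1+R)\,Q/k\le(1+R)\sqrt{\mu Q(F+1)}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:cost}
Part (B) of Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:good}, the event $\neg G$ contributes $O(1/n)$. It remains to bound the cost of one lane on $G$.

Suppose $n<C\rho$. By Lemma~\ref{lem:sweep}(b), no packet is evicted. The lane then pays at most $1+r(P)$ for the pilot and at most $Q+\sum_cr(c)\le Q(1+R)$ for the sweep. Since $Q=O(1)$ on $G$, this contributes $O(1)$ to the expectation, which proves both claims.

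Suppose $n\ge C\rho$, so that $\mu Q\le4n$. Each eviction of the lane ends a different iteration in which it made an admission. By Lemma~\ref{lem:sweep}(a), such an iteration has a usable mini-slot before $T^*$. Hence $F\le M$. The pilot is admitted at most $\ell(P)$ times, so it costs at most $(1+|P|)\ell(P)$. By Lemma~\ref{lem:cost}, for $M\ge1$ the lane's cost divided by $M\rho+\sqrt{Mn}$ is at most
\[
\frac{(1+|P|)\,\ell(P)}{\sqrt n}+3(1+R)+6B+48+3\sqrt{\Phi/n}.
\]
This does not depend on the schedule. By Lemmas~\ref{lem:script}(b) and~\ref{lem:estimate}(b),
\[
E[(1+|P|)\,\ell(P)]\le E[(1+|P|)(1+3|P|)]=O(\sqrt n).
\]
By Lemma~\ref{lem:blocks}, the other terms contribute $O(1)$ on $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:ratio}]
Propositions~\ref{prop:latency} and~\ref{prop:cost} prove the theorem. They also give the corollary when $n<C\rho$. For its other two cases, since $\Cost(\OPT,I)\ge m\ge1$, it suffices to show $M\le m+2$.

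The usable mini-slots of one slot belong to one iteration, so a work-conserving optimum has $M\le m+1$. For $1$-regular instances we argue as in~\cite{BCHY}. Since $\Service(T^*-1)<n$, any minimum-latency schedule leaves $\Service(T^*)-n\le\rho$ opportunities unused. Each of the first $M-1$ iterations has at least $\rho$ usable mini-slots before $T^*$, so at most one of them is unused.
\end{proof}

\section{Lower Bounds}

\subsection{The Dependence on \texorpdfstring{$\rho$ and $m$}{rho and m}}

We prove Theorem~\ref{thm:lower}. We may assume that $h$ is an integer and $h\ge2$. Put $p=m/(4n)$ and $\Delta=m(h+2)(\rho+1)$. For sufficiently small $\delta$, the assumptions give
\begin{equation}\label{eq:delta}
\rho\ge64\lambda,\qquad2\lambda\gamma n/\rho\le n/6,\qquad\lambda(mh\rho+\Delta+\rho)\le n/6 .
\end{equation}

\noindent{\bf The Random Phase.} The first iteration begins at time $0$. The first $h$ slots of every iteration are \defn{sheltered}, and its later mini-slots are \defn{exposed}. At the end of each exposed mini-slot, an independent coin starts an eviction with probability $p$. After an eviction at time $t$, the next iteration begins at $\lfloor t\rfloor+1$. Thus each eviction spoils one slot.

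The random phase stops at the earlier of two moments: the $m$-th eviction, or the first slot boundary $t_0$ with $\Service(t_0)\ge n-\Delta$. A coin due at $t_0$ belongs to the phase. Let $\mathcal E$ be the event that the phase has fewer than $m$ evictions. If $\mathcal E$ fails, the fast channel is never available after the $m$-th eviction.\medskip

\noindent{\bf Padding.} On $\mathcal E$, the iteration that is under way or due next at $t_0$ ends at $t_0+h+1$. We then append iterations of $h$ slots, each preceded by one unavailable slot, until there are $m$ iterations. The last one ends at a time $t_1\le t_0+m(h+1)$, and
\[
\Service(t_1)\le(n-\Delta+\rho)+m(h+1)(\rho+1)<n .
\]
We prolong it to the first boundary at which $\Service$ reaches $n$, and the fast channel is never available again. This defines a distribution on finitely many $h$-regular instances.

\begin{lemma}\label{lem:distribution}
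On each of these instances, every minimum-latency schedule uses exactly $m$ iterations, and one such schedule has switching cost $m$. The random phase meets at most $2n/\rho$ slots. Moreover, $\Pr(\mathcal E)\ge3/4$, and $T^*\le2n/\rho$ on $\mathcal E$.
\end{lemma}

\begin{proof}
Suppose the random phase meets $t$ slots. Then $\Service(t-1)<n-\Delta$, so $\Service(t)<n$. Together with $\Service(t_1)<n$, this shows that each of the $m$ iterations has at least $h\rho>\rho$ usable mini-slots before $T^*$. A minimum-latency schedule leaves at most $\rho$ opportunities unused, so it uses all $m$ iterations. Admitting at the start of each iteration exactly the packets that succeed in it costs $m$.

At most $m-1$ of the first $t-1$ slots are spoiled. Hence $(t-m)\rho<n$ and $t\le m+n/\rho\le2n/\rho$. On $\mathcal E$, the same argument applies with $T^*$ in place of $t$. Fewer than $n$ coins are tossed, so the phase has at most $pn=m/4$ evictions in expectation. Markov's inequality gives $\Pr(\mathcal E)\ge3/4$.
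\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the algorithm on the random instance. From now on, sheltered and exposed mini-slots are those of the random phase. Let $S$ be the number of packets that succeed in exposed mini-slots.

Fix an instance in $\mathcal E$. The slow channel delivers at most $\lambda\gamma T^*\le2\lambda\gamma n/\rho$ packets in expectation. Sheltered mini-slots deliver at most $\lambda mh\rho$. At most $\Service(T^*)-\Service(t_0)\le\Delta+\rho$ mini-slots are usable after $t_0$, and they deliver at most $\lambda(\Delta+\rho)$ packets. By~\eqref{eq:delta}, the expectation of $S$ on this instance is at least $2n/3$. Overall, therefore, $E[S]\ge n/2$.

Let $g\le2n/\rho$ be the number of slots met by the random phase that begin with an admission. For an exposed mini-slot $u$, let $x_u$ count the packets that are on the fast channel throughout $u$ and are still active at its end. Put $X=\sum_ux_u$. An eviction after $u$ forces these $x_u$ packets to return. Its coin is independent of the execution up to that moment, so
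\[
E[\Cost]\ge E[g]+p\,E[X].
\]

Group the $S$ packets by the time of their last admission. There are at most $g$ groups. Order a group of $s$ packets by time of success. Its first $i$ successes occupy at least $i/\lambda$ exposed mini-slots, and the $i$-th packet is on the fast channel during all of them. So that packet contributes at least $i/\lambda-1$ to $X$, and the group contributes at least $s^2/(2\lambda)-s$. By Cauchy--Schwarz, $X\ge S^2/(2\lambda g)-S$, where the fraction is read as $0$ if $g=S=0$. Since $pS\le m/4$,
\[
E[\Cost]\ge E[Y]-\frac m4,\qquad\text{where }Y=g+\frac{pS^2}{2\lambda g}.
\]
The inequality of arithmetic and geometric means gives $Y\ge S\sqrt{2p/\lambda}$, so $E[Y]\ge\sqrt{mn/(8\lambda)}$. The bound $g\le2n/\rho$ gives $E[Y]\ge p\rho E[S]^2/(4\lambda n)\ge m\rho/(64\lambda)$. Averaging the two bounds and using $\rho\ge64\lambda$, we obtain
\[
E[\Cost]\ge\sqrt{\frac{mn}{32\lambda}}+\frac{m\rho}{128\lambda}-\frac m4
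\ge\sqrt{\frac{mn}{32\lambda}}+\frac{m\rho}{256\lambda}.
\]
Some fixed instance of the distribution attains this bound. Lemma~\ref{lem:distribution} and $\delta\le1/(256\lambda)$ complete the proof.
\end{proof}

\subsection{Augmentation and Admissibility}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(A) On this instance $T^*=T$. Simulate the algorithm on one channel, replacing each of its first $T$ slots by $\lambda\rho+1$ slots and each later slot by one slot. Each packet uses only the feedback that it would have received. The simulation takes at most $\lambda\rho T+\gamma T$ slots in expectation.

We now bound the time of any single-channel protocol for anonymous packets, following~\cite{Pip}. Let $t=\lfloor5n/4\rfloor$, and fix a feedback sequence of length $t$ with $n$ successes. Given this sequence, a packet's actions depend only on its own random bits. Let $a_i$ be the probability that these bits make it leave at the $i$-th success. These events are disjoint, so $\sum_ia_i\le1$. The sequence occurs only if exactly one packet leaves at each success, so its probability is at most $n!\prod_ia_i\le n!/n^n\le e^{1-n}\sqrt n$.

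Since $\binom tn(4/5)^n(1/5)^{t-n}\le1$, the number of such sequences is
\[
\binom tn2^{t-n}\le(5/4)^n\,10^{n/4}<2.23^n .
\]
As $2.23<e$, the protocol finishes within $t$ slots with probability $o(1)$. For large $n$ its expected time is therefore at least $1.2n$. If $\lambda=1$ and $n\ge10\rho$, then $\rho T\le1.1n$ and $T\le2n/\rho$. Hence $\gamma T\ge0.1n$ and $\gamma\ge\rho/20$.

(b) Each packet enters the fast channel at time $0$ with some probability $q$, which cannot depend on $n$. For $n=\rho$ we have $T^*=1$, so the slow channel delivers at most $\gamma$ packets in expectation. All other packets must enter at time $0$. Thus $q\rho\ge\rho-\gamma$ and $q\ge1/2$. For general $n$, at least $n/2$ packets enter in expectation, and all but at most $\lambda\rho$ of them return. This proves part (B).
\end{proof}

\section{Estimation of \texorpdfstring{$n$}{n}}\label{app:estimate}

\begin{lemma}\label{lem:estimate}
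In each lane the tests stop almost surely, and the following hold with absolute hidden constants.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The bounds~\eqref{eq:G0} hold except with probability $O(n^{-8})$.
\item $E[|P|^2]=O(\sqrt n)$.
\item $\|\kappa\|_2=O(n)$ and $\|Q\|_2=O(n^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar n=\max\{n,\rho\}$, and let $i_0\ge1$ be the least index with $w_{i_0}^7\ge n$. Then $w_{i_0}^7\le8^7\bar n$ and $i_0\le1+\log_2(\bar n/\rho)$. Whatever happened earlier, test $i_0+l$ is nonempty with probability at most $nw_{i_0+l}^{-8}\le n^{-1/7}8^{-8l}$. Hence
\begin{equation}\label{eq:tail}
\Pr(\kappa\ge i_0+k)\le n^{-k/7}\,8^{-4k(k-1)}\qquad\text{for }k\ge1 .
\end{equation}
In particular, the tests stop almost surely. Let $N_i$ be the number of active packets of the lane just before test $i$. Given the tests, $|P|$ is binomial with mean $\nu=N_\kappa w^{-6}$. We have $y=|P|-r(P)$ if $|P|\ge2$, and we put $y=0$ otherwise. In all cases,
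\begin{equation}\label{eq:Q}
4yw^6\le\mu Q\le\max\{\mu,8yw^6\}.
\end{equation}

(a) We may assume that $n$ is large. By~\eqref{eq:tail}, $\kappa\le i_0+55$ except with probability $n^{-8}$. This gives the first bound in~\eqref{eq:G0}, and it gives $w^6=O(\bar n^{6/7})$.

Suppose $n\ge\rho$. Except with probability $e^{-\Omega(n)}$, the lane starts with between $0.32n$ and $0.34n$ packets. At most $\kappa=O(\log n)$ leave during the tests, so $0.3n\le N_\kappa\le0.34n$ and $\nu=\Omega(n^{1/7})$. Condition on such tests. By a Chernoff bound and Lemma~\ref{lem:script}(a), except with probability $e^{-\Omega(n^{1/7})}$ we have $0.95\nu\le|P|\le1.05\nu$ and $r(P)\le0.05|P|$. Then $n/4\le yw^6\le n/2$, and~\eqref{eq:Q} gives the second bound.

Suppose $n<\rho$. Then $\nu\le\rho w^{-6}$ and $\rho w^{-6}=\Omega(\rho^{1/7})$. By~\eqref{eq:chernoff}, $|P|\le2\rho w^{-6}$ except with probability $e^{-\Omega(\rho^{1/7})}=O(n^{-8})$. Then $8yw^6\le16\rho\le\mu$, so $\mu Q=\mu\ge n$.

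(b) Since $E[|P|^2]\le E[\nu^2+\nu]\le2E[\nu^2]+1$, it suffices to bound $E[\nu^2]$. Let $z_i=N_iw_i^{-8}$. Given the past, test $i$ is empty with probability at most $e^{-z_i}$. In that case $\nu^2=N_i^2w_i^{-12}=N_i^{1/2}z_i^{3/2}$. Therefore
\[
E[\nu^2]\le\sqrt n\;E\Bigl[\sum_{i\le\kappa}z_i^{3/2}e^{-z_i}\Bigr].
\]
For all $z>0$ we have $z^{3/2}e^{-z}\le\min\{z,1/z\}$. Also $z_{i+1}\le z_i/2$. So the sum is always at most $4$.

(c) Let $k=(\kappa-i_0)^+$. By~\eqref{eq:tail}, $E[8^{12k}]=O(1)$. Since $i_0=O(\log n)$, the bound on $\kappa$ follows. Finally, $w^6\le8^{6k}w_{i_0}^7\le8^{6k+7}n\rho$ and $y\le n$. So~\eqref{eq:Q} gives $Q\le1+8^{6k+8}n^2$, and $\|Q\|_2=O(n^2)$.
\end{proof}

\end{document}
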